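# Ideal Spatial Adaptation in One Dimension by Explicit Convex Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

An oracle that supplies the best partition for a piecewise polynomial fit to $n$ noisy samples can be mimicked within a factor $\log^2 n$ by soft thresholding of wavelet coefficients, and within $\log n$ by discontinuous model selection. We show that, for Gaussian errors of known variance, explicit convex programs attain the single logarithm.

*ScanShrink* returns the shortest vector whose residuals pass a multiresolution test on every interval. Equivalently, it is a lasso over all interval indicators. For every function, its risk is at most $(2+o(1))\log n$ times the ideal piecewise constant risk. There is no condition on the lengths or heights of the pieces, and the tuning does not depend on the function. No estimator has a factor below $(1-o(1))\log n$, and soft thresholding in any orthonormal basis, with any fixed thresholds, loses at least $c\log^2 n$. On step functions with $L$ pieces of length at least $n/(3L)$, where $L\to\infty$ and $\log L=o(\log n)$, ScanShrink is asymptotically minimax, constant included, among nonexpansive estimators.

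A second convex estimator, *TreeShrink*, treats any fixed degree $D$ in $O(n\log n)$ operations. For every $L$, its total squared-error risk exceeds the error of the best $L$-piece approximation by at most $11(D+1)\sigma^2L\log_2(8n/L)$.

**Keywords:** Atomic norm; Multiresolution criterion; Nonexpansive estimator; Oracle inequality; Piecewise polynomial; Soft thresholding.

## 1 Introduction

Consider observations

$$y_i=f(t_i)+\sigma z_i,\qquad i=1,\dots,n, \tag{1}$$

at fixed points $t_1<\dots<t_n$. The $z_i$ are independent $N(0,1)$ variables and $\sigma>0$ is known. We identify $f$ with its vector of sample values, write $\|\cdot\|$ for the Euclidean norm, and judge an estimator by its total risk

$$R(\hat f,f)=E\|\hat f-f\|^2 .$$

An *interval* is a nonempty set $I$ of consecutive indices, and $|I|$ is its size.

### 1.1 Oracles for Piecewise Fits

Let $\delta$ be a partition of $\{1,\dots,n\}$ into $|\delta|$ intervals, and let $P_\delta$ average over each of them. An oracle that knew $f$ would choose $\delta$ to attain the *ideal risk*

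$$\mathcal R(PC,f)=\min_\delta\{\|f-P_\delta f\|^2+\sigma^2|\delta|\}. \tag{2}$$

There are similar oracles for piecewise polynomials and for variable-knot splines.

Donoho and Johnstone (1994) asked how closely such oracles can be mimicked from the data. They proved that soft thresholding mimics an oracle for selecting wavelet coefficients within a factor $\sim2\log n$. They then showed that this wavelet oracle is within another logarithm of the piecewise polynomial oracle. Their estimator *RiskShrink* therefore comes within $\log^2n$ of (2).

Penalized selection of the partition removes one logarithm (Birgé and Massart, 2001). It also gives up a valuable feature of RiskShrink, which is least squares with a *convex* penalty. Every estimator of that kind is nonexpansive:

$$\|\hat f(y)-\hat f(y')\|\le\|y-y'\| . \tag{3}$$

A convex penalty can moreover be combined with convex constraints or indirect measurements and still give a convex program. A selected partition, in contrast, changes discontinuously with the data.

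The main convex alternatives to wavelet shrinkage are total variation penalties (Mammen and van de Geer, 1997; Tibshirani, 2014). Their known near-parametric risk bounds depend on the lengths of the pieces and use a tuning parameter that depends on $f$ (Dalalyan, Hebiri and Lederer, 2017; Guntuboyina, Lieu, Chatterjee and Sen, 2020). Chatterjee and Goswami (2021) discuss the difficulty that a single short piece causes.

Can an explicit convex program, tuned once for all $f$, mimic these oracles within a single logarithm?

### 1.2 Soft Thresholding at a Convex Set

Ordinary soft thresholding subtracts from the data their projection on a cube. For any compact convex set $K=-K$ in $\mathbb R^n$, with $\Pi$ denoting projection, put

$$\hat f_K=y-\Pi_{\sigma K}(y). \tag{4}$$

This is the shortest vector $g$ whose residual $y-g$ lies in $\sigma K$. By convex duality it also minimizes

$$\tfrac12\|y-g\|^2+\sigma h_K(g),\qquad h_K(g)=\max_{v\in K}\langle g,v\rangle .$$

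We study two choices of $K$. The first bounds the sum of the residuals over every interval. The second bounds their energy on every rooted subtree of a wavelet tree.

### 1.3 Near-Ideal Adaptation without a Basis

The first choice gives ScanShrink. Our main result is that

$$R(\hat f,f)\le(2+o(1))\log n\cdot\mathcal R(PC,f) \tag{5}$$

uniformly in $f$ and $\sigma$. Thus the factor $2\log n$ of the wavelet oracle inequality holds for the piecewise constant oracle itself.

ScanShrink is a lasso with $n(n+1)/2$ regressors. Some triples of regressors are linearly dependent, and some pairs have correlation tending to one. The usual restricted eigenvalue arguments therefore do not apply, and we work directly with the faces of $K$.

Three lower bounds place (5):

- No estimator improves the constant by more than a factor of two.
- No choice of orthonormal basis and fixed thresholds removes the second logarithm from coordinatewise soft thresholding.
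- No nonexpansive estimator improves even the constant of ScanShrink on step functions with many long pieces, in the regime stated after Theorem 3.

The second choice of $K$ gives TreeShrink. Its constant is larger, but it has a closed form and treats piecewise polynomials and splines of any given degree.

### 1.4 Contents

Section 2 treats piecewise constants and states the lower bounds. Section 3 treats higher degrees. Section 4 discusses variations, earlier work and the limits of our results. Section 5 contains the longer proofs.

## 2 Convex Geometry and the Piecewise Constant Oracle

### 2.1 Risk and Faces

Let $F(g)$ be the face of $K$ on which $\langle g,\cdot\rangle$ is largest, and put

$$\Delta(g)=E\operatorname{dist}^2(z,F(g)).$$

The following bound is of a standard kind; compare Oymak and Hassibi (2016) and Guntuboyina et al. (2020).

**Lemma 1** *For all $f$, $g$ and $z$,*

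$$\|\hat f_K-f\|^2\le\|g-f\|^2+\sigma^2\operatorname{dist}^2(z,F(g)). \tag{6}$$

*In particular, $R(\hat f_K,f)\le\|g-f\|^2+\sigma^2\Delta(g)$.*

**Proof.** Write $\hat f=\hat f_K$. The residual $y-\hat f$ maximizes $\langle\hat f,\cdot\rangle$ over $\sigma K$. Hence $\langle y-\hat f-\sigma v,\hat f-g\rangle\ge0$ for $v\in F(g)$, and so

$$2\langle\hat f-f,\hat f-g\rangle\le2\sigma\langle z-v,\hat f-g\rangle\le\sigma^2\|z-v\|^2+\|\hat f-g\|^2 .$$

The left side equals $\|\hat f-f\|^2+\|\hat f-g\|^2-\|g-f\|^2$. ∎

We therefore want a set $K$ in which every step function exposes a face passing close to typical noise.

### 2.2 An Oracle Inequality for ScanShrink

**Definition 1** *For $\kappa\ge2$ let*

$$\omega(t)=\big[t\{2\log(n/t)+\kappa\}\big]^{1/2},\qquad K=\Big\{v:\ \Big|\sum_{i\in I}v_i\Big|\le\omega(|I|)\text{ for every interval }I\Big\}.$$

ScanShrink *is the estimator (4) for this $K$.*

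This is a convex quadratic program with $n$ variables and $n(n+1)$ linear constraints. In its dual form, $\hat f=\sum_I\hat c_I1_I$, where $\hat c$ minimizes

$$\tfrac12\Big\|y-\sum_Ic_I1_I\Big\|^2+\sigma\sum_I\omega(|I|)\,|c_I| .$$

**Theorem 1** *There are absolute constants $C_0$ and $C$ with the following property. Let $n\ge16$ and $\kappa\ge C_0(\log n)^{2/3}$, and put*

$$\eta_n=\kappa+C\log n/\log\log n.$$

*If $g$ is constant on each interval of $\delta$, then*

$$\Delta(g)\le\sum_{I\in\delta}\Big(\log\frac{n^2}{|I|}+\eta_n\Big). \tag{7}$$

*Consequently, under model (1), ScanShrink satisfies, for every $f$,*

$$R(\hat f,f)\le\min_\delta\Big\{\|f-P_\delta f\|^2+\sigma^2\sum_{I\in\delta}\Big(\log\frac{n^2}{|I|}+\eta_n\Big)\Big\}. \tag{8}$$

Outside the proof of this theorem we take $\kappa=C_0(\log n)^{2/3}$, so that $\eta_n=o(\log n)$. The bound then charges about $2\sigma^2\log n$ for a piece of length one, and about $\sigma^2\log n$ for a piece of length $n^{1-o(1)}$.

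**Corollary 1** *For $n\ge16$ and every $f$, ScanShrink satisfies*

$$R(\hat f,f)\le(2\log n+\eta_n)\,\mathcal R(PC,f).$$

*Every sequence of estimators $\tilde f$ has*

$$\sup_fR(\tilde f,f)/\mathcal R(PC,f)\ge(1-o(1))\log n.$$

**Proof.** The first statement follows from (8).

For the second, make a separate piece of each of the $k$ coordinates with $|f_i|>\sigma$. The resulting partition has at most $2k+1$ pieces, so

$$\mathcal R(PC,f)\le2\Big\{\sigma^2+\sum_i\min(f_i^2,\sigma^2)\Big\}.$$

By Theorem 3 of Donoho and Johnstone (1994), the minimax ratio of the risk to the quantity in braces is $\sim2\log n$. ∎

The constant 2 is exact for ScanShrink. Let $f$ alternate between $A$ and $-A$, and let $A\to\infty$. The residual converges to the vertex of $\sigma K$ with alternating coordinates $\pm\sigma\omega(1)$. The risk tends to $n\sigma^2(2\log n+\kappa+1)$, while the ideal risk is at most $n\sigma^2$.

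### 2.3 Lower Bounds for Stable Estimators

The second logarithm of RiskShrink cannot be removed by designing a better basis or better thresholds.

**Theorem 2** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $(e_i)$ be any orthonormal basis of $\mathbb R^n$, and let $\lambda_i\ge0$ be any nonrandom thresholds. The estimator*

$$\tilde f=\sum_i\operatorname{sgn}\langle y,e_i\rangle\,\big(|\langle y,e_i\rangle|-\sigma\lambda_i\big)_+e_i$$

*satisfies*

$$\sup_{A\ge0,\ 1\le\tau\le n}R\big(\tilde f,A1_{(0,\tau]}\big)\ge c\,\sigma^2\log^2n .$$

These signals have ideal risk at most $2\sigma^2$.

The next bound covers every convex penalty, whether or not it can be computed. Let $\mathcal S_L$ be the class of vectors that are constant on each interval of some partition into $L$ intervals, all of length at least $n/(3L)$.

**Theorem 3** *Let $2\le L\le n/3$. Every estimator $\tilde f$ satisfying (3) has*

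$$\sup_{f\in\mathcal S_L}R(\tilde f,f)\ge\sigma^2(L-1)\{\log(n/L)-18\}.$$

By (8), the risk of ScanShrink on $\mathcal S_L$ is at most $\sigma^2L\{\log(3nL)+\eta_n\}$. Hence, if $L\to\infty$ and $\log L=o(\log n)$,

$$\inf_{\tilde f\text{ nonexpansive}}\ \sup_{f\in\mathcal S_L}R(\tilde f,f)\sim\sigma^2L\log n ,$$

and ScanShrink attains this value without knowing $L$.

Stability has a real price here. For one jump, the minimax risk over all estimators is only of order $\sigma^2\log\log n$ (Gao, Han and Zhang, 2020).

### 2.4 Proof Outline for Theorem 1

In terms of partial sums, $K$ is the set of paths with modulus of continuity $\omega$. A path in $K$ belongs to $F(g)$ if it takes certain prescribed values at the knots of $g$. We must deform a Gaussian random walk into such a path while changing its increments as little as possible.

On a piece of length $\ell$, matching the prescribed end values costs at most $1+\omega(\ell)^2/\ell$. This is about $2\log(n/\ell)$.

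Between the knots, the path has to fit into a corridor set by the constraints from other pieces. The corridor may leave almost no room on one side of the chord. Because $\omega(2t)\le\sqrt2\,\omega(t)$, it always leaves ample room on the other side.

Subtracting the least concave majorant pushes the walk below its chord, at expected cost at most $\log\ell$. The convex minorant does the same in the opposite direction. The free side may change with the distance from the knot, but it changes slowly on a logarithmic scale. By Hardy's inequality, switching between the two corrections costs only a lower-order term.

The two costs add to $\log(n^2/\ell)$.

## 3 Piecewise Polynomials by Soft Pruning

Suppose that $\mathbb R^n=\bigoplus_\nu E_\nu$ is an orthogonal decomposition indexed by a finite rooted tree. Each node has at most two children, and $\dim E_\nu\le q$ for an integer $q\ge1$. Write $v_\nu$ for the component of $v$ in $E_\nu$.

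A *rooted subtree* is a set $T$ of nodes that contains the ancestors of its members. Let $P_T$ be the projection on $\bigoplus_{\nu\in T}E_\nu$.

**Definition 2** TreeShrink *is the estimator (4) for*

$$K=\Big\{v:\ \sum_{\nu\in T}\|v_\nu\|^2\le\lambda^2|T|\text{ for every rooted subtree }T\Big\},\qquad\lambda^2=6q .$$

**Theorem 4** *Let $(\alpha_\nu)$ be the least-squares fit to $(\|y_\nu\|^2)$ among arrays that do not increase from parent to child. TreeShrink is given by*

$$\hat f_\nu=\big(1-\lambda\sigma/\sqrt{\alpha_\nu}\big)_+\,y_\nu . \tag{9}$$

*If $T$ is a nonempty rooted subtree and $g=P_Tg$, then $\Delta(g)\le11q|T|$. Hence, under model (1), for every $f$,*

$$R(\hat f,f)\le\min_{T\ne\emptyset}\{\|f-P_Tf\|^2+11q\sigma^2|T|\}. \tag{10}$$

There is no logarithm in (10). The isotonic regression in (9) takes $O(m\log m)$ operations on a tree with $m$ nodes (Pardalos and Xue, 1999).

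Fix a degree $D$, and let $\mathcal P(I)$ be the space of vectors that are polynomial in $t_i$ of degree at most $D$ on $I$ and vanish elsewhere. Bisect $\{1,\dots,n\}$ repeatedly, as evenly as possible, down to single points. To each resulting cell $I$ with halves $I'$ and $I''$, attach

$$E_I=\{\mathcal P(I')\oplus\mathcal P(I'')\}\ominus\mathcal P(I).$$

Above these nodes place a root carrying $\mathcal P(\{1,\dots,n\})$. This is the multiwavelet decomposition of Alpert (1993), and we may take $q=D+1$. For fixed $D$ the whole estimator costs $O(n\log n)$ operations. The next two corollaries refer to this version of TreeShrink.

**Corollary 2** *For every $f$, every $L\le n$, and every piecewise polynomial $g$ of degree at most $D$ with $L$ pieces,*

$$R(\hat f,f)\le\|f-g\|^2+11(D+1)\sigma^2L\log_2(8n/L).$$

**Proof.** The component $g_I$ vanishes when $I$ lies inside one piece. The other cells, together with the root, form a rooted subtree $T$.

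At bisection depth $j$ there are at most $\min(2^j,L)$ such cells, and there are none for $j\ge\lceil\log_2n\rceil$. Splitting the count at $j=\lceil\log_2L\rceil$ gives

$$|T|\le2L+L\{\log_2(n/L)+1\}=L\log_2(8n/L).$$

Apply (10). ∎

A spline with free knots is a piecewise polynomial, so the corollary covers splines too. For fixed $D$, the order $L\log(n/L)$ is optimal among nonexpansive estimators when $2\le L\le e^{-19}n$, by Theorem 3.

The same estimator mimics an ideal local bandwidth with no logarithmic loss. In the manner of Goldenshluger and Nemirovski (1997), we measure bias by local approximation error. Let $b_h(i)$ be the smallest uniform error of a polynomial of degree at most $D$ approximating $f$ on $\{j:|j-i|<h\}$. Put

$$\mathcal R(VB,f)=\sum_{i=1}^n\ \min_{1\le h\le n}\{b_h(i)^2+\sigma^2/h\}.$$

**Corollary 3** *For every $f$, $R(\hat f,f)\le36(D+1)\,\mathcal R(VB,f)$.*

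**Proof.** Call a cell $I$ *rough* if $\operatorname{dist}^2(f1_I,\mathcal P(I))>\sigma^2$. Ancestors of rough cells are rough, and single points are not.

Suppose there are $m$ maximal cells that are not rough. The rough cells and the root form a rooted subtree $T$ with $|T|=m$ and $\|f-P_Tf\|^2\le m\sigma^2$. By (10), the risk is at most $12(D+1)m\sigma^2$.

It remains to show that $\mathcal R(VB,f)\ge m\sigma^2/3$. This is clear if $m=1$. Otherwise let $I$ be one of the $m$ cells. Its parent $J$ is rough, and $|J|\le3|I|$. Take $i\in I$.

- If $h\ge|J|$, the window contains $J$, so $b_h(i)^2\ge\sigma^2/|J|$.
- If $h<|J|$, then $\sigma^2/h\ge\sigma^2/|J|$.

Thus $I$ contributes at least $\sigma^2/3$ to $\mathcal R(VB,f)$. ∎

## 4 Discussion

### 4.1 Variations on the Oracle

A linear combination of $k$ interval indicators, overlapping or not, has at most $2k+1$ pieces. Theorem 1 therefore compares the lasso with best subset selection in its own dictionary:

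$$R(\hat f,f)\le\min_c\Big\{\Big\|f-\sum_Ic_I1_I\Big\|^2+\sigma^2(2\|c\|_0+1)(2\log n+\eta_n)\Big\}.$$

Signals on graphs are also covered. Suppose a signal on a connected graph with $n$ vertices changes value across $s$ edges. Listed in depth-first order, it has at most $2s+1$ pieces (Padilla, Sharpnack, Scott and Tibshirani, 2018). ScanShrink applied in that order has risk at most $\sigma^2(2s+1)(2\log n+\eta_n)$, whatever the graph.

### 4.2 Variations on the Errors

Inequality (6) is deterministic, and its right side is convex in $z$.

Let $X$ be a centred random vector with $\operatorname{pr}(|\langle u,X\rangle|>x)\le2e^{-x^2/2}$ for all unit vectors $u$ and all $x\ge0$. Van Handel (2025, Theorem 1.1) proves that $E\Psi(X)\le E\Psi(cz)$ for every convex $\Psi$, with $c$ absolute.

The bounds (8) and (10) therefore hold for errors $\sigma_0X$, if we put $\sigma=c\sigma_0$ in both the estimator and the bound. The errors need not be independent.

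### 4.3 Recovery from Random Measurements

For both our sets $K$, the penalty $h_K$ is a norm. Let $G$ be an $m\times n$ matrix of independent standard normal entries. We observe $Gg$ and minimize $h_K(g')$ subject to $Gg'=Gg$.

Suppose $u$ is a unit vector and $h_K(g+\epsilon u)\le h_K(g)$ for some $\epsilon>0$. Then $\langle v,u\rangle\le0$ for all $v\in F(g)$, so $\langle z,u\rangle\le\operatorname{dist}(z,F(g))$. The set of such $u$ thus has Gaussian width at most $\Delta(g)^{1/2}$.

By Gordon's theorem, the null space of $G$ misses a subset of the sphere of width $w$ with probability at least $1-e^{-x^2/2}$, provided $\sqrt{m-1}>w+x$ and $x>0$ (Gordon, 1988; Chandrasekaran, Recht, Parrilo and Willsky, 2012). With that probability, recovery is exact once

$$m>\{\Delta(g)^{1/2}+x\}^2+1 .$$

So a linear program recovers any given $L$-piece step function, with high probability, from $(2+o(1))L\log n$ measurements. The tree norm recovers any given $L$-piece polynomial of degree $D$ from $O\{(D+1)L\log(8n/L)\}$ measurements. For comparison, total variation minimization needs about $\sqrt{nL}$ measurements, up to logarithms, to recover all $L$-piece step functions (Cai and Xu, 2015).

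### 4.4 Relation to Other Work

*Multiresolution constraints.* Bounding the residual sums on all intervals goes back to Nemirovski (1985) and Davies and Kovac (2001). The calibration by $2\log(n/t)$ is adapted from Dümbgen and Spokoiny (2001).

Earlier estimators minimize a measure of complexity under such constraints. Examples are the number of jumps (Frick, Munk and Sieling, 2014; Li, Guo and Munk, 2019) and a Sobolev norm (Grasmair, Li and Munk, 2018). Theorem 1 shows that minimizing the Euclidean length already gives an oracle inequality.

*Atomic norms.* Estimators of the form (4) are called atomic norm soft thresholding by Bhaskar, Tang and Recht (2013). Their general risk bound grows with the atomic norm of $f$. The bound (7) does not depend on the heights of the pieces.

*Tree penalties.* The norm behind TreeShrink is not new. It belongs to the families of Obozinski and Bach (2012) and of Micchelli, Morales and Pontil (2013), and formula (9) is of the kind found in that work. Jenatton, Mairal, Obozinski and Bach (2011) applied a related norm to wavelet denoising, and Beran and Dümbgen (1998) used isotonic shrinkage factors on a chain.

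The fact that rooted subtrees are few enough to save a logarithm is familiar from model selection and from greedy recovery (Baraniuk, Cevher, Duarte and Hegde, 2010). Our contribution in Section 3 is the bound (10) for the convex estimator, and its consequences.

### 4.5 What Is Not Proved

Corollary 1 leaves a factor of two between ScanShrink and the lower bound for arbitrary estimators. We do not know an explicit convex program that closes it. For $D\ge1$ we obtain the order of the risk but no sharp constant.

We have not evaluated $C_0$, and the remainder in Theorem 1 is smaller than the main term only by a factor of order $\log\log n$. The theorem therefore does not recommend a value of $\kappa$ for small samples.

Corollary 3 concerns a bias bound, not the exact bias of a kernel. Finally, we prove nothing about oracles that freely choose rectangles or polygons in two or more dimensions.

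## 5 Appendix: Proofs

By scaling we take $\sigma=1$. Write $H_m=1+\frac12+\dots+\frac1m$.

We use two known identities for a standard normal vector in $\mathbb R^m$ (Amelunxen, Lotz, McCoy and Tropp, 2014, Section 3).

- Its projection on the cone of nonincreasing sequences has expected squared length $H_m$.
- Its projection on the cone of nonnegative nonincreasing sequences has expected squared length $H_m/2$.

### 5.1 Theorem 1: Reduction to One Piece

We take $C_0\ge2$, so that $\kappa\ge2$. Regard $\omega$ as a function on the real interval $[0,n]$, with $\omega(0)=0$. The function $\omega^2$ is concave and nondecreasing, and hence so is $\omega$. Also $\omega(t)/\sqrt t$ is decreasing and at least $\sqrt\kappa$.

Let $0=b_0<\dots<b_L=n$ be the knots of $\delta$, and call each real interval $[b_{j-1},b_j]$ a *block*. Fix a nonrandom $v^*\in F(g)$. Let $V$ be linear on each block, with $V(b_j)=\sum_{i\le b_j}v_i^*$. Define the slack

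$$\gamma(x,x')=\omega(|x-x'|)-V(x)+V(x').$$

**Lemma 2** *$\gamma(x,x')\ge0$ for all real $x,x'\in[0,n]$.*

**Proof.** Suppose both points lie in a block of length $\ell$, at distance $t$. Then $|V(x)-V(x')|\le t\omega(\ell)/\ell\le\omega(t)$.

Now let $x$ range over one block and $x'$ over a later block. The function $|V(x)-V(x')|-\omega(x'-x)$ is convex on this rectangle. It is nonpositive at the corners because $v^*\in K$. ∎

Let $\beta$ be a function on $\{0,\dots,n\}$ that vanishes at the knots and satisfies

$$\beta(x)-\beta(x')\le\gamma(x,x')\qquad\text{for all integers }x,x'. \tag{11}$$

The increments of $V+\beta$ then form a vector in $K$ with the same sum as $v^*$ over each piece. Since $g$ is constant on the pieces, this vector lies in $F(g)$.

For real $x$ in a given block, let $d(x)$ be the distance to the nearer end of the block. Define the room above and below $V$ by

$$u_+(x)=\min_{x'}\gamma(x,x'),\qquad u_-(x)=\min_{x'}\gamma(x',x).$$

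Here $x'$ runs over the integers of $[0,n]$ outside the interior of the block.

**Lemma 3** *The functions $u_\pm$ are concave and nonnegative on the block and vanish at its ends. Moreover*

$$u_+(x)+u_-(x)\ge\tfrac12\{\kappa\,d(x)\}^{1/2}. \tag{12}$$

**Proof.** Each of $u_\pm$ is a minimum of concave nonnegative functions. At an end of the block we may take $x'=x$.

Let $x'$ and $x''$ lie outside the interior of the block, at distances $t'$ and $t''$ from $x$. Both distances are at least $d=d(x)$. By Lemma 2,

$$\gamma(x,x')+\gamma(x'',x)\ge\omega(t')+\omega(t'')-\omega(|x'-x''|).$$

If $x'$ and $x''$ are on the same side of $x$, then $|x'-x''|\le\max(t',t'')$, and the right side is at least $\omega(d)$.

Otherwise $|x'-x''|=t'+t''$. By concavity the right side is then nondecreasing in $t'$ and in $t''$. It is therefore at least

$$2\omega(d)-\omega(2d)\ge(2-\sqrt2)\,\omega(d).$$

Since $\omega(d)\ge(\kappa d)^{1/2}$, this proves (12). ∎

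Call a function $\beta$ on the integers of a block of length $\ell$ *admissible* if

$$-u_-(x)/4\le\beta(x)\le u_+(x)/4 \tag{13}$$

for all $x$, and

$$|\beta(x)-\beta(x')|\le\omega(t)\big(1-\sqrt{t/\ell}\,\big)\qquad\text{whenever }t=|x-x'|\le\ell/2. \tag{14}$$

The admissible functions vanish at the ends of the block. They form a closed convex set containing zero.

**Lemma 4** *If $\beta$ is admissible on every block, then (11) holds.*

**Proof.** Suppose first that $x$ and $x'$ have no block in common. Then $u_+(x)$ and $u_-(x')$ are both at most $\gamma(x,x')$, and (13) gives (11).

Now suppose that they share a block, which we translate to $[0,\ell]$. Put $t=|x-x'|$. If $t\le\ell/2$, then

$$|V(x)-V(x')|\le t\omega(\ell)/\ell\le\omega(t)\sqrt{t/\ell},$$

and (14) gives (11).

Let $t>\ell/2$. By reflection we may assume $x<x'$. With $\mu$ the slope of $V$ on the block, put $\psi(s)=\omega(s)+\mu s$, so that $\gamma(x,x')=\psi(t)$. The function $\psi$ is concave and nonnegative on $[0,\ell]$, with $\psi(0)=0$. Thus $\psi(s)\le2\psi(t)$ for $t\le s\le\ell$. It follows that

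$$u_+(x)\le\gamma(x,\ell)=\psi(\ell-x)\le2\psi(t),\qquad u_-(x')\le\gamma(0,x')=\psi(x')\le2\psi(t).$$

Again (13) gives (11). ∎

The blocks can now be treated separately. On a block $[0,\ell]$, let $W$ be the partial sum process of the noise, and let $B(x)=W(x)-xW(\ell)/\ell$. With $\nabla$ denoting the vector of increments, put

$$\rho=\min\{\|\nabla(B-\beta)\|:\ \beta\text{ admissible}\}.$$

**Lemma 5** *Under the assumptions of Theorem 1,*

$$E\rho^2\le\log\ell+C'\log n/\log\log n ,$$

*where $C'$ is an absolute constant.*

Assume this for the moment. Choose the minimizing $\beta$ on each block, so that $v=\nabla(V+\beta)\in F(g)$. On each piece, split $z-v$ into its mean and the remainder. Its squared length on the piece is

$$\ell^{-1}\{W(\ell)-V(\ell)+V(0)\}^2+\rho^2 .$$

Since $V$ is nonrandom, the first term has expectation at most

$$1+\omega(\ell)^2/\ell=1+2\log(n/\ell)+\kappa .$$

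Summing over the pieces gives (7). Lemma 1 with $g=P_\delta f$ gives (8).

### 5.2 Theorem 1: Proof of Lemma 5

The case $\ell=1$ is trivial, so let $\ell\ge2$. Put $N=\log n$, and note that $\log N\ge1$. Let $a=C_1(\log N)^{1/2}$, with $C_1$ an absolute constant.

**A typical event.** Let $\Omega$ be the event that, for all integers $x\ne x'$ in $[0,\ell]$, with $t=|x-x'|$,

$$|B(x)-B(x')|\le\sqrt t\,\big[\{2\log(\ell/t)\}^{1/2}+a\big],\qquad|B(x)|\le a\sqrt{d(x)} . \tag{15}$$

We claim that $\operatorname{pr}(\Omega^c)\le1/(2N)$ if $C_1$ is large enough. Put

$$Z=\max_{x\ne x'}\Big[\frac{|W(x)-W(x')|}{\sqrt t}-\{2\log(\ell/t)\}^{1/2}\Big].$$

For Brownian motion on $[0,1]$, the corresponding supremum over all real pairs is almost surely finite (Dümbgen and Spokoiny, 2001, Theorem 2.1). By scaling, the median of $Z$ is bounded by an absolute constant. As $Z$ is a 1-Lipschitz function of the noise, Gaussian concentration gives $\operatorname{pr}(Z>a/2)\le1/(4N)$ for large $C_1$.

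On the event $Z\le a/2$ we have $|W(\ell)|\le a\sqrt\ell/2$, and the first inequality in (15) follows.

Next, the maximal inequality for a Gaussian walk gives

$$\operatorname{pr}\Big\{\max_{x\le2^j}|W(x)|>\tfrac a2\,2^{(j-1)/2}\Big\}\le2e^{-a^2/16}.$$

Apply this for $0\le j\le\lceil\log_2\ell\rceil$, to the walk and to its time reversal. Outside an event of probability at most $12Ne^{-a^2/16}$, we get

$$|W(x)|\le\tfrac a2\sqrt x,\qquad|W(\ell)-W(x)|\le\tfrac a2\sqrt{\ell-x}$$

for all $x$. These imply the second inequality in (15). The exceptional probability is at most $1/(4N)$ for large $C_1$, which proves the claim.

Fix $C_1$. Since $a\le2C_1N^{1/6}$, we can choose an absolute $C_0$ such that $\kappa\ge C_0N^{2/3}$ implies

$$\Lambda:=\log\frac{\sqrt\kappa}{32a}\ge3+\tfrac16\log N,\qquad\sqrt{2N+\kappa}-\sqrt{2N}\ge28a+4 . \tag{16}$$

**Cutoffs.** Let $\vartheta(r)$ equal 1 for $r\le8a$, equal 0 for $r\ge\sqrt\kappa/4$, and be affine in $\log r$ in between. On $(0,\ell)$ define the nonrandom functions

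$$\chi_\pm=\vartheta\big(u_\pm/\sqrt d\,\big).$$

By (12), $\chi_+\chi_-=0$ everywhere.

A nonnegative concave function $u$ on $[0,\ell]$ satisfies $|u'|\le u/d$ almost everywhere. It is either identically zero or positive on $(0,\ell)$. Since also $|(\log\sqrt d)'|=1/(2d)$, the cutoffs are locally Lipschitz, and

$$|\chi_\pm'|\le\frac3{2\Lambda d}. \tag{17}$$

**The correction.** Let $M_\pm$ be the least concave majorant on $[0,\ell]$ of the points $(x,\pm B(x))$, $x=0,\dots,\ell$. Both majorants are nonnegative and vanish at the ends. Put

$$\varphi=\chi_+M_+-\chi_-M_-,\qquad\beta=B-\varphi ,$$

with $\varphi=0$ at the ends.

**Admissibility on $\Omega$.** The function $a\sqrt d$ is concave, so $M_\pm\le a\sqrt d$. Hence $|\beta|\le2a\sqrt d$.

If $u_+(x)\ge8a\sqrt{d(x)}$, this gives $\beta(x)\le u_+(x)/4$. Otherwise $\chi_+(x)=1$ and $\chi_-(x)=0$, so that $\beta(x)=B(x)-M_+(x)\le0$. The lower bound is symmetric, and (13) follows.

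Concavity also gives $|M_\pm'|\le M_\pm/d\le a/\sqrt d$. With (17) and $\Lambda\ge3$, we get $|\varphi'|\le2a/\sqrt d$. The integral of $d^{-1/2}$ over an interval of length $t$ is at most $2\sqrt{2t}$. Therefore

$$|\varphi(x)-\varphi(x')|\le6a\sqrt t .$$

Let $1\le t\le\ell/2$, and put $\theta=\log(\ell/t)\in[\log2,N]$. By (15), the left side of (14) is at most $\sqrt t\,(\sqrt{2\theta}+7a)$. The right side is at least $\sqrt t\,\sqrt{2\theta+\kappa}\,(1-e^{-\theta/2})$. Now

$$\begin{aligned}\sqrt{2\theta+\kappa}\,(1-e^{-\theta/2})-\sqrt{2\theta}
&=\big(\sqrt{2\theta+\kappa}-\sqrt{2\theta}\big)(1-e^{-\theta/2})-\sqrt{2\theta}\,e^{-\theta/2}\\
&\ge\tfrac14\big(\sqrt{2N+\kappa}-\sqrt{2N}\big)-1\ \ge\ 7a ,\end{aligned}$$

by (16). This proves (14).

Thus $\beta$ is admissible on $\Omega$. By the Cauchy–Schwarz inequality on each unit interval,

$$\rho^21_\Omega\le\int_0^\ell(\varphi')^2 . \tag{18}$$

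**The energy of the correction.** The slopes of $M_+$ are the nonincreasing regression of the noise, minus the mean of the noise. Hence

$$E\int(M_+')^2=H_\ell-1\le\log\ell .$$

The processes $M_+$ and $M_-$ have the same law. The cutoffs are nonrandom, lie in $[0,1]$, and have product zero. So

$$E\int(\chi_+M_+'-\chi_-M_-')^2=\int(\chi_+^2+\chi_-^2)\,E(M_+')^2\le\log\ell .$$

Hardy's inequality on each half of the block gives $\int(M_\pm/d)^2\le4\int(M_\pm')^2$. With (17),

$$E\int(\chi_\pm'M_\pm)^2\le9\Lambda^{-2}\log\ell .$$

By the triangle inequality,

$$\Big\{E\int(\varphi')^2\Big\}^{1/2}\le Q:=(1+6/\Lambda)\sqrt{\log\ell}\le3\sqrt N . \tag{19}$$

**The atypical event.** The variable $\rho$ is a 1-Lipschitz function of the noise, so $\operatorname{var}\rho\le1$ by the Gaussian Poincaré inequality. From (18) and (19),

$$E\rho\le E(\rho1_\Omega)+\operatorname{pr}(\Omega^c)\,E\rho+E|\rho-E\rho|\le Q+\frac{E\rho}{2N}+1 .$$

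Hence $E\rho\le(Q+1)(1+1/N)\le Q+5$, and

$$E\rho^2\le(Q+5)^2+1\le\log\ell+24N/\Lambda+30\sqrt N+26 .$$

By (16), the last three terms are $O(N/\log N)$. This proves Lemma 5, and with it Theorem 1. ∎

### 5.3 Theorem 2

Let $r$ be the supremum in the theorem. We may assume that $r\le\log^2n$.

Let $\Gamma$ be the partial sum matrix, so that $(\Gamma e_i)_\tau=\langle e_i,1_{(0,\tau]}\rangle$. Let $p_i$ be the fraction of nonzero entries of $\Gamma e_i$. Order the basis so that $p_1\ge p_2\ge\dots$, and put $p_i=0$ for $i>n$.

As $A\to\infty$, the risk in each coordinate with a nonzero coefficient tends to $1+\lambda_i^2$. Averaging over $\tau$ gives

$$\sum_ip_i(1+\lambda_i^2)\le r . \tag{20}$$

In particular $p_i\le r/i$.

At $A=0$, the risk in coordinate $i$ is at least $\operatorname{pr}(|z_1|>\lambda_i+1)\ge c_1e^{-\lambda_i^2}$, with $c_1>0$ absolute. So at most $rn^{1/4}/c_1$ indices have $\lambda_i^2<\frac14\log n$. Those among them that exceed $\sqrt n$ contribute at most $r^2n^{-1/4}/c_1=o(1)$ to $\sum p_i$. In view of (20), it suffices to prove

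$$\sum_{i>\sqrt n}p_i\ge c_2\log n \tag{21}$$

for large $n$, with $c_2>0$ absolute.

Counting from the preceding zero partial sum, each nonzero entry of $\Gamma e_i$ is a sum of at most $np_i$ coordinates of $e_i$. Its square is at most $np_i$. Thus $\|\Gamma e_i\|^2\le(np_i)^2$.

The $k$th largest singular value of $\Gamma$ is

$$\Big[2\sin\frac{(2k-1)\pi}{4n+2}\Big]^{-1}\ge\frac n{\pi k}.$$

The sum $\sum_{i>m}\|\Gamma e_i\|^2$ is at least the sum of the $n-m$ smallest squared singular values. For integers $1\le m\le n/2$ it follows that

$$\sum_{i>m}p_i^2\ge\sum_{m<k\le2m}\frac1{\pi^2k^2}\ge\frac1{4\pi^2m}. \tag{22}$$

For $l\ge1$ put $w_l=\sum_{2^{l-1}<i\le2^l}p_i$. Monotonicity gives $\sum_{2^l<i\le2^{l+1}}p_i^2\le4\cdot2^{-l}w_l^2$. Take $m=2^j$ in (22) and extract square roots:

$$\frac1{4\pi}\le\sum_{l\ge j}2^{(j-l)/2}w_l .$$

Sum this over the $j$ with $2\sqrt n\le2^j\le n/2$. There are at least $\frac12\log_2n-3$ of them. Each $w_l$ that occurs receives total weight at most $(1-2^{-1/2})^{-1}$ and involves only indices $i>\sqrt n$. This proves (21). ∎

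### 5.4 Theorem 3

Let $r$ be the supremum in the theorem, and assume it is finite. Put $m=\lfloor n/(3L)\rfloor$. Let $\tau=(\tau_1,\dots,\tau_{L-1})$ range over the product of the windows

$$\{3jm-m+1,\dots,3jm\},\qquad j=1,\dots,L-1,$$

and put $g_\tau=\sum_j1_{(0,\tau_j]}$. All pieces of $g_\tau$ have length at least $2m\ge n/(3L)$, so every multiple of $g_\tau$ lies in $\mathcal S_L$.

**Large amplitudes.** By (3), the residual map $S(y)=y-\tilde f(y)$ is monotone:

$$\langle S(y)-S(y'),y-y'\rangle\ge0 .$$

With $A$ running through the positive integers, define

$$h(g)=\sup_y\langle S(y),g\rangle,\qquad\xi_\tau(z)=\liminf_{A\to\infty}\|S(Ag_\tau+z)-z\|^2 .$$

The quantity under the limit is the loss at $Ag_\tau$. Hence $E\xi_\tau\le r$ by Fatou's lemma.

For almost every $z$ we may choose a limit point $v$ of $S(Ag_\tau+z)$ with $\|v-z\|^2=\xi_\tau(z)$. Divide the monotonicity inequality by $A$ and pass to the limit. This gives $\langle v-S(y'),g_\tau\rangle\ge0$ for all $y'$. Since $v$ lies in the closure of the range of $S$, we conclude that $h(g_\tau)=\langle v,g_\tau\rangle$ is finite, and that

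$$\langle v,g_{\tau'}-g_\tau\rangle\le h(g_{\tau'})-h(g_\tau)\qquad\text{for all }\tau' .$$

Let $U=\sum_{\tau'}c(\tau,\tau',z)(g_{\tau'}-g_\tau)$, with nonnegative coefficients. From $\|z-v\|^2\ge2\langle z-v,U\rangle-\|U\|^2$ we obtain

$$\xi_\tau(z)\ge2\langle z,U\rangle-\|U\|^2-2\sum_{\tau'}c(\tau,\tau',z)\{h(g_{\tau'})-h(g_\tau)\}. \tag{23}$$

We shall make $Ec(\tau,\tau',z)$ finite and symmetric in $\tau$ and $\tau'$. The last term of (23) then vanishes on averaging over $z$ and over uniformly distributed $\tau$.

**Moving one jump in one direction.** Let $\zeta$ be standard normal in $\mathbb R^m$. Write its projection on the nonnegative nonincreasing cone as

$$w=\sum_{s=1}^mc_s(\zeta)1_{(0,s]},\qquad c_s\ge0 .$$

The optimality conditions give

$$\langle\zeta-w,1_{(0,s]}\rangle=0\qquad\text{whenever }c_s>0. \tag{24}$$

For $0\le p<m$ put $w^{(p)}=\sum_{s\le p}c_s1_{(0,s]}$. By (24),

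$$2\langle\zeta,w^{(p)}\rangle-\|w^{(p)}\|^2=\|w\|^2-\|w-w^{(p)}\|^2=\|w\|^2-\sum_{i=1}^mw_{\max(i,p+1)}^2 . \tag{25}$$

Suppose $w_i>0$, and let $s\ge i$ be the first index with $c_s>0$. By (24),

$$w_i=w_s\le s^{-1}\sum_{l\le s}w_l=s^{-1}\sum_{l\le s}\zeta_l .$$

Sample means form a reverse martingale, so Doob's inequality gives $Ew_i^2\le4/i$. If $p$ is uniform on $\{0,\dots,m-1\}$ and independent of $\zeta$, the expectation of (25) is therefore at least

$$\frac{H_m}2-\frac4m\sum_{i,k=1}^m\frac1{\max(i,k)}\ge\frac{H_m}2-8 . \tag{26}$$

**Combining the jumps.** We choose the coefficients as follows.

- If $\tau'$ is obtained by moving $\tau_j$ a distance $s$ to the right within its window, take $c(\tau,\tau',z)=c_s(z_{\tau_j+1},\dots,z_{\tau_j+m})$.
- For such a move to the left, take $c(\tau,\tau',z)=c_s(-z_{\tau_j},\dots,-z_{\tau_j-m+1})$.
- Set all other coefficients to zero.

In the first two cases the expected coefficient depends only on $s$, so it is symmetric.

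The $2(L-1)$ stretches of noise used here are disjoint. Thus $2\langle z,U\rangle-\|U\|^2$ is a sum of $2(L-1)$ terms of the form (25). In each term, $p$ is the distance from $\tau_j$ to the relevant end of its window, which is uniform on $\{0,\dots,m-1\}$. Given $\tau$, the corresponding $\zeta$ is standard normal.

Averaging (23) and using (26), we find $r\ge(L-1)(H_m-16)$. Finally, $H_m\ge\log(m+1)\ge\log(n/L)-\log3$. ∎

### 5.5 Theorem 4

**The formula.** Let $J$ be a level set of the array $\alpha$, with common value $\alpha_J$, and let $T$ be a rooted subtree. For small $\epsilon>0$, the arrays $\alpha\pm\epsilon1_J$ and $\alpha+\epsilon1_{J\cap T}$ still do not increase from parent to child. Optimality of $\alpha$ gives

$$\sum_{\nu\in J}\|y_\nu\|^2=\alpha_J|J|,\qquad\sum_{\nu\in J\cap T}\|y_\nu\|^2\le\alpha_J|J\cap T| . \tag{27}$$

In particular $\alpha\ge0$, and $y_\nu=0$ where $\alpha_\nu=0$. At such nodes we read (9) as zero.

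Let $\hat f$ be given by (9), and put $v=y-\hat f$. Then $v_\nu=\min(1,\lambda/\sqrt{\alpha_\nu})\,y_\nu$, and (27) shows that $v\in K$. Also

$$\hat f_\nu=s_\nu v_\nu,\qquad s_\nu=(\sqrt{\alpha_\nu}/\lambda-1)_+ .$$

For $x\ge0$, the set $\{\nu:s_\nu>x\}$ is a rooted subtree. By (27), the constraint defining $K$ holds for $v$ with equality on this subtree. Integrating over $x$, we get for every $v'\in K$

$$\sum_\nu s_\nu\|v_\nu'\|^2\le\lambda^2\sum_\nu s_\nu=\sum_\nu s_\nu\|v_\nu\|^2 .$$

Consequently

$$\langle\hat f,v'\rangle\le\tfrac12\sum_\nu s_\nu(\|v_\nu\|^2+\|v'_\nu\|^2)\le\langle\hat f,v\rangle .$$

So $v=\Pi_K(y)$, which proves (9).

**Pure noise.** Take $y=z$. By (9) and (27),

$$\operatorname{dist}^2(z,K)=\sum_\nu(\sqrt{\alpha_\nu}-\lambda)_+^2\le\sum_\nu(\alpha_\nu-\lambda^2)_+\le X:=\max_T\sum_{\nu\in T}(\|z_\nu\|^2-\lambda^2).$$

The maximum is over rooted subtrees, including the empty one.

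Let $X_1$ and $X_2$ be the same quantities for the trees descending from the children of the root, and zero for a missing child. Then

$$X=(\|z_{\rm root}\|^2-\lambda^2+X_1+X_2)_+ ,$$

and the three random terms are independent. Moreover

$$E\exp\{0.4(\|z_{\rm root}\|^2-6q)\}\le(\sqrt5\,e^{-2.4})^q<\tfrac14 .$$

Induction on the height of the tree gives $Ee^{0.4X}\le1+\frac14\cdot2\cdot2=2$. By Jensen's inequality,

$$E\operatorname{dist}^2(z,K)\le2.5\log2<2 . \tag{28}$$

**The face of $g$.** Let $g=P_Tg$, and choose a nonrandom $v^*\in F(g)$. Replacing $v^*$ by $P_Tv^*$, we may assume that it is supported on $T$.

The nodes outside $T$ form at most $|T|+1$ disjoint trees. Let $K_k$ be the set in Definition 2 for the $k$th of them. Let $v^{(k)}$ be the projection on $K_k$ of the noise carried by that tree.

Any rooted subtree $T'$ meets $T$ in a rooted subtree. It meets the $k$th tree in a possibly empty rooted subtree of that tree. Adding the corresponding constraints shows that

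$$v=v^*+\sum_kv^{(k)}\in K .$$

Since $\langle g,v\rangle=\langle g,v^*\rangle$, we have $v\in F(g)$. By (28),

$$\Delta(g)\le E\|P_Tz-v^*\|^2+2(|T|+1)\le7q|T|+2(|T|+1)\le11q|T| .$$

Lemma 1 with $g=P_Tf$ gives (10). ∎
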